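# Half-Integral Mixed-Integer Sets over Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a totally unimodular matrix and $J$ a set of its columns. We consider systems $Cx\ge d$ made of rows of $A$ and of bounds, with $2d$ integral. We extend their half-integral solutions by a binary variable for each $j\in J$, which records whether $x_j$ is fractional. We characterize the pairs $(A,J)$ for which one round of Chvátal cuts gives the convex hull of these points in every such system: they are the pairs that avoid three small minors. For such a pair and any $I\subseteq J$, we describe the convex hull of $\{x: Cx\ge d,\ x_I\text{ integral}\}$ in the original space, and we separate over it in polynomial time.

## 1 Introduction

Given a totally unimodular matrix $A$, call $Cx\ge d$ a *half-integral system* of $A$ if $2d$ is integral and each row of $C$ is, up to sign, a row of $A$ or a unit vector. For a set $I$ of columns, let
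$$X(C,d,I)=\{x:\ Cx\ge d,\ x_i\in\mathbb Z\text{ for } i\in I\}.$$
Conforti, Gerards and Zambelli [7] found the convex hull of this set for the vertex cover constraints of a bipartite graph. They treat all sets $I$ at once, by adding variables that record fractional parts and showing that Chvátal cuts of rank one make the enlarged system integral. We ask for which totally unimodular matrices, and for which of their columns, this is possible.

For a set $J$ of columns, let
$$R(C,d,J)=\{(x,\delta):\ Cx\ge d,\ 0\le\delta_j\le1\text{ for } j\in J\}.$$
A *lattice point* is a pair $(x,\delta)$ with $2x$ and $\delta$ integral and $\delta_j\equiv 2x_j \pmod 2$ for $j\in J$. Chvátal cuts and integer hulls refer to this lattice. Fixing $x_I$ at integer values leaves a half-integral polyhedron, so $\mathrm{conv}(X(C,d,I))$ is the face $\delta=0$ of the integer hull of $R(C,d,I)$. We call $(A,J)$ *exact* if, for every half-integral system of $A$, the first Chvátal closure of $R(C,d,J)$ is its integer hull.

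Section 2 treats the excluded minors, and Section 3 reduces exactness to a rounding property. Section 4 decomposes the matrix into a graph and three-terminal pieces. Section 5, the core of the proof, shows how to round inside a piece. Section 6 assembles these results, and Section 7 deals with separation.

### 1.1 The Main Result

A subspace $L\subseteq\mathbb R^E$ is *regular* if it is the kernel of a totally unimodular matrix. To $A$ we associate $L(A)=\{(z,Az)\}$, which has one coordinate, or *element*, for each column and each row. The elements of $J$ are *marked*.

To *delete* an element is to fix it at $0$ and drop it. To *contract* it is just to drop it. A *minor* of $(L,J)$ is obtained by deleting, contracting and unmarking elements and by changing signs of coordinates.

The *tension space* of an oriented graph consists of the vectors $(p_v-p_u)_{uv}$, for node potentials $p$. Let $K_{2,3}$ have sides $\{a,b\}$ and $\{1,2,3\}$. We use the tension spaces of three marked graphs:

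- $G_1$ is $K_4$ with two disjoint edges marked.
- $G_2$ is $K_{2,3}$ together with the marked edges $12$, $13$, $23$.
- $G_3$ is $K_{2,3}$ together with a triangle on $1',2',3$ and the marked edges $11'$, $22'$.

**Theorem 1.** *Let $A$ be totally unimodular. The pair $(A,J)$ is exact if and only if $(L(A),J)$ has none of $G_1,G_2,G_3$ as a minor.*

**Corollary 2.** *If $(L(A),J)$ has none of these minors and $I\subseteq J$, then for every half-integral system of $A$ the polyhedron $\mathrm{conv}(X(C,d,I))$ is defined by $Cx\ge d$ and*
$$\sum_{i\in S}C_ix\ \ge\ d(S)+\tfrac12,\tag{1}$$
*where $S$ ranges over the sets of rows of $C$ such that $d(S)\notin\mathbb Z$ and $\sum_{i\in S}C_i$ is even in every column outside $I$.*

The odd $I$-path inequalities of [7] have the form (1). By Theorem 1, $(A,J)$ is exact as soon as $(A,J')$ is exact for every $J'\subseteq J$ with $|J'|\le3$.

We do not characterize when (1) suffices for one fixed set $I$. For instance, (1) suffices whenever $I$ is the set of all columns, whether or not $(A,I)$ is exact.

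### 1.2 First Chvátal Closure

Let $M$ be the matroid whose circuits are the minimal nonempty supports of vectors of $L$, and let $\lambda$ be its connectivity function. *Circuit vectors* and *cocircuit vectors* are the nonzero $0,\pm1$ vectors of minimal support in $L$ and $L^\perp$. We use the following standard facts [15, 16].

- **(R1)** Every vector of $L$ is a nonnegative combination of circuit vectors that agree with it in sign. The coefficients can be taken integral if the vector is integral. The same holds in $L^\perp$.
- **(R2)** Every $z\in L$ is a convex combination of integral vectors of $L$ lying between $\lfloor z\rfloor$ and $\lceil z\rceil$.
- **(R3)** $M$ is binary and determines $L$ up to signs of coordinates.

A set $D\subseteq E$ is *even* if $z(D)$ is even for every integral $z\in L$. A vector $q\in[0,1]^E$ is *admissible* if it satisfies the cocircuit inequalities of [5]:
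$$\sum_{e\in D}|q_e-\eta_e|\ge1\qquad\text{for $D$ even and }\eta\in\{0,1\}^D\text{ with $\eta(D)$ odd.}\tag{2}$$

**Lemma 3.** *Let $Q_e\subseteq[0,1]$, $e\in E$, be nonempty closed intervals. If each inequality (2) is satisfied by some point of the box $\prod_e Q_e$, then the box contains an admissible vector.*

*Proof:* We shrink one interval $Q_e$ to a point while keeping the hypothesis. In each inequality containing $e$, replace the other terms by their maxima over the box. It then reads $q_e\ge1-\alpha$ or $q_e\le\beta$, and is compatible with $Q_e$.

It suffices to show $\alpha+\beta\ge1$ for two such inequalities, given by $(D,\eta)$ and $(D',\eta')$. If $\eta_f\ne\eta'_f$ for some $f\neq e$ in $D\cap D'$, the two terms of $f$ contribute at least 1. Otherwise $\eta$ and $\eta'$ define an inequality (2) on $D\triangle D'$, whose maximum over the box is at most $\alpha+\beta$. □

By (R2), integral vectors of a projection of $L$ lift to integral vectors of $L$. So an admissible vector restricts to any projection, and by Lemma 3 it extends from any projection.

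Put $z=(2x,2Ax)\in L(A)$, and write $\bar k=k\bmod 2$. After scaling, each constraint $i$ of $R(C,d,J)$ bounds some $z_e$ or $\delta_e$ by an integer $k$. Let $s_i$ be its slack, and put $e(i)=e$ and $\eta(i)=\bar k$. At lattice points, $s_i\equiv z_{e(i)}-\eta(i)\pmod 2$. A set $S$ of constraints is *odd* if $s(S)$ is odd at every lattice point.

**Lemma 4.** *For a point of $R(C,d,J)$ the following are equivalent.*

(a) *It lies in the first Chvátal closure.*

(b) *$s(S)\ge1$ for every odd set $S$.*

(c) *Some admissible $q$ satisfies $|q_{e(i)}-\eta(i)|\le s_i$ for every constraint $i$. (This forces $q_J=\delta$.)*

*Proof:* The inequalities in (b) are $\{0,\frac12\}$-cuts, so (a) implies (b). Conversely, let $h$ be a linear function that is integral on lattice points and has minimum $\beta$ over $R(C,d,J)$. Then $2h$ has integer coefficients in $2x$ and $\delta$, and in these variables the system is totally unimodular. So $2h-2\beta=\sum_i c_is_i$ with nonnegative integers $c_i$. If $\beta\notin\mathbb Z$, the set $\{i: c_i\text{ odd}\}$ is odd, and (b) gives $h\ge\beta+\frac12=\lceil\beta\rceil$.

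Assume (c), and let $S$ be odd. If two constraints of $S$ have the same element and different $\eta$, their slacks sum to at least 1. Otherwise apply (2) to the elements that occur an odd number of times in $S$.

Assume (b), and let $Q_e$ be the set of values in $[0,1]$ that (c) allows for $q_e$. It is nonempty, because two constraints on $e$ with different $\eta$ form an odd set. The maximum of $|q_e-\eta|$ over $Q_e$ is the least of 1 and the slacks of the constraints with $(e(i),\eta(i))=(e,\eta)$. So (b) is the hypothesis of Lemma 3. □

The equivalence of (a) and (b) is a special case of a result of Appa and Kotnyek [1].

### 1.3 The Motivation

An integral matrix has the *Edmonds–Johnson property* if one round of Chvátal cuts gives the integer hull for all integral right-hand sides and bounds. Corollary 2 establishes it for $A$ with any subset of the columns in $J$ doubled.

Two known cases of Theorem 1 are dual to each other. In one, $L$ is a tension space and the marked arcs share a node [7, 10]. In the other, $L$ is a flow space and the marked arcs share a node, which is the matching theory of Edmonds and Johnson [12]. Excluded-minor theorems for the Edmonds–Johnson property are known for rows of $\ell_1$-norm at most 2 [13], and for a class with at most two nonzero entries per column [9]. Integral binet matrices also have the property [2].

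Gerards and Schrijver conjectured that two minors characterize the property among all totally half-modular matrices. Del Pia [8] recently disproved this. Our three minors are therefore not new. The graph $G_1$ corresponds to the matrix $A_3$ of the conjecture, and $G_3$ and $G_2$ correspond to Del Pia's matrices $A_6$ and $A_7$. Our fractional points for these two are essentially his.

The new part is the converse: these minors are the only obstructions to exactness among all totally unimodular matrices. The matrix need not be a network matrix or the transpose of one, and the continuous part of the system is unrestricted. Some restriction on $J$ is to be expected, since feasibility of $X(C,d,I)$ is NP-complete for network matrices [6].

The signs of Lemma 6 express the conformality of Granot and Veinott [14] and the adjacency of Seymour [18]. The rounding formula (3) is a probabilistic reading of the extended formulation of [7]. Lemma 12 is a rooted form of Seymour's decomposition, in the spirit of [11].

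## 2 The Excluded Minors

**Lemma 5.** *If $(L(A),J)$ has $G_1$, $G_2$ or $G_3$ as a minor, then $(A,J)$ is not exact.*

*Proof:* For each graph we give bounds and a pair $(z,q)$ that satisfies Lemma 4(c) but lies outside the integer hull. The even sets of a tension space are the edge-disjoint unions of cycles.

In $G_1$, let $uu'$ and $vv'$ be marked. Impose
$$p_v-p_u\ge0,\quad p_{v'}-p_{u'}\ge0,\quad p_v-p_{u'}\ge1,\quad p_{v'}-p_u\ge-1 .$$
The slacks satisfy $s_1+s_2=s_3+s_4$. If both marked edges are even, one of these two pairs consists of odd numbers, so $s_1+s_2\ge2$. Take $(p_u,p_{u'},p_v,p_{v'})=(1,0,\frac32,\frac12)$, with $q=0$ on the marked edges and $q=\frac12$ elsewhere. All slacks are $\frac12$, and every cycle has at least two unmarked edges.

In $G_2$ and $G_3$, impose $p_b\le p_i\le p_a$ for $i=1,2,3$. Take $p_i=0$ and $p_a=-p_b=\frac13$, with $q=\frac13$ on $K_{2,3}$ and $q=\frac23$ on the triangle.

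In $G_2$ this point violates the valid inequality $2(p_a-p_b)\ge\delta_{12}+\delta_{13}+\delta_{23}$.

In $G_3$ impose also $p_{1'}-p_3\le1$, $p_3-p_{2'}\le1$ and $p_{2'}-p_{1'}\le-1$. Take $p_{1'}=-p_{2'}=\frac23$, with $q=0$ on the marked edges. The three new slacks always sum to 1. At a feasible lattice point with even marked edges and $p_a=p_b$, all three would be odd. So $p_a-p_b\ge1$ is valid on the face $\delta=0$, and our point violates it.

In both graphs every cycle has at least three edges with $q\in\{\frac13,\frac23\}$, so $q$ is admissible.

Now impose these bounds in $L(A)$, and fix the deleted elements at 0. Lift $z$ to $L(A)$. Extend $q$ by 0 on the deleted elements, and by Lemma 3 on the contracted ones. By Lemma 4 the resulting point lies in the closure, but it is not in the integer hull. □

**Lemma 6.** *If $(L,J)$ has no $G_1$ minor, then each pair $e,f\in J$ has a sign $\sigma_{ef}$ such that $c_ec_f\in\{0,\sigma_{ef}\}$ for all circuit vectors $c$, and $w_ew_f\in\{0,-\sigma_{ef}\}$ for all cocircuit vectors $w$.*

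*Proof:* Call $S$ a *link* if $S+e$ and $S+f$ are bases. A link determines a circuit inside $S+e+f$ and a cocircuit disjoint from $S$. Both contain $e$ and $f$, and by orthogonality their sign products are opposite. Every circuit or cocircuit through $e$ and $f$ arises in this way.

Suppose two links $S,S'$ give different signs, and pass to a minimal minor with two such links. Then $S$ and $S'$ partition $E-\{e,f\}$. The circuit of $S$ is all of $S+e+f$, since an element in neither circuit could be deleted. Dually, the cocircuit of $S$ is all of $S'+e+f$.

Write $L$ as $z_{S+f}=Fz_{S'+e}$, with $F$ totally unimodular. After sign changes, row $f$ and column $e$ of $F$ consist of ones, so the remaining block $F'$ is a $0,1$ matrix. Both $F$ and $F'$ are nonsingular, because $S'$ is a link. If the rows of $F'$ were nested, one of them would consist of ones, and $F$ would have two equal rows. Hence $F$ contains
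$$\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}$$
with $f$ as first row and $e$ as first column. This is a $G_1$ minor. □

We use Tutte's linking theorem [15]: for disjoint $X,Y\subseteq E$, some minor on $X\cup Y$ has $\lambda(X)=\min\{\lambda_M(Z):X\subseteq Z\subseteq E-Y\}$.

**Lemma 7.** *If $M$ is 3-connected and $(L,J)$ has no $G_1$ minor, then after sign changes all the $\sigma_{ef}$ are equal.*

*Proof:* Give each triple in $J$ the product of its three signs. A triple inside a circuit is positive, and a triple inside a cocircuit is negative. If all triples have the same sign, the lemma follows. Otherwise there are $e,f,g,h$ with $efg,efh$ positive and $egh,fgh$ negative.

By the linking theorem, some minor on these four elements has $\lambda(\{e,f\})=2$. Display it in the fundamental bipartite graph of a basis containing $g$ and $h$. The four elements induce a perfect matching, say $eg,fh$, and at most one more edge.

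Add a shortest path from $\{e,g\}$ to $\{f,h\}$. The induced subgraph is connected, and one of $e,g$ is adjacent only to the other. So it displays a connected minor in which $e,g$ are in series or in parallel. In the first case a circuit through $e$ and $h$ contains $g$. In the second a cocircuit through $e$ and $f$ contains $g$. Both are contradictions. □

**Lemma 8.** *Let $M$ be simple, with $\sigma_{ef}=-1$ for all $e,f\in J$. Then $M$ has a simple regular extension of the same rank in which $J$ is a star of a restriction $M(K_{|J|+1})$.*

*Proof:* Let $L$ be the kernel of a totally unimodular matrix of full row rank, with columns $a_e$. The set $J$ is independent, since a circuit inside it would have two entries of equal sign. We add, one at a time, those columns $a_e-a_f$ ($e,f\in J$) that are not yet present up to sign.

We maintain that no cocircuit vector has opposite signs on $J$. Each new nonzero maximal minor equals $w_e-w_f$ for a cocircuit vector $w$, so it is $\pm1$.

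A new cocircuit comes from a hyperplane spanned by $a_e-a_f$ and an old flat of corank 2. In the quotient plane, the old columns span two or three lines, none of which strictly separates two images of $J$. Hence these images lie in $\{0,u,v\}$ for some independent $u,v$. A new line is spanned by $u-v$, and it has $u$ and $v$ on the same side. □

## 3 Rounding with Prescribed Parities

Let $\theta$ be uniform in $[0,1)$. For $\xi\in\mathbb R$ and $q\in[0,1]$, put
$$\nu(\xi,q)=\left\lfloor\tfrac{\xi-q}{2}+\theta\right\rfloor+\left\lfloor\tfrac{\xi+q}{2}+\theta\right\rfloor.\tag{3}$$
This variable has mean $\xi$, is odd with probability $q$, and takes values among three consecutive integers.

**Observation 9.** *For a common $\theta$ and an integer $k$,*
$$\mathbb E|\nu(\xi,q)-\nu(\xi',q')-k|\le\max\{|\xi-\xi'-k|,\ c\},$$
*where $c=|q-q'|$ if $k$ is even and $c=|q+q'-1|$ if $k$ is odd.*

*Proof:* We have $\mathbb E|\lfloor\alpha+\theta\rfloor-\lfloor\beta+\theta\rfloor|=|\alpha-\beta|$. For even $k$, pair the first floor with the first and the second with the second, and assign $k/2$ to each pair. For odd $k$, pair them crosswise, and assign $(k+1)/2$ to the pair containing $(\xi+q)/2$. In both cases the two expectations are $\frac12|\xi-\xi'-k\pm c|$, and their sum is the stated maximum. □

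Any integer random variable $Z$ with mean $\xi$ that is odd with probability $q$ has $\mathbb E|Z-k|\ge\max\{|\xi-k|,|q-\bar k|\}$. Taking $\xi'=q'=0$ above therefore gives
$$\mathbb E|\nu(\xi,q)-k|=\max\{|\xi-k|,\ |q-\bar k|\}.\tag{4}$$

For an integer variable $Z$, write $Z\preceq\nu$ if $\mathbb E|Z-k|\le\mathbb E|\nu-k|$ for all integers $k$. It suffices to check this for three consecutive integers that contain the values of $\nu$. The relation implies that $Z$ has the mean of $\nu$, lies between the extreme values of $\nu$, and satisfies $\mathbb E\psi(Z)\le\mathbb E\psi(\nu)$ for convex $\psi$.

Given $z\in L$ and an admissible $q$, put $\nu_e=\nu(z_e,q_e)$. We call $(L,J)$ *roundable* if, for all such $z$ and $q$, there is a random integral $Z\in L$ such that $Z_e\preceq\nu_e$ for all $e$, and $Z_j$ has the law of $\nu_j$ for $j\in J$.

**Observation 10.** *If $(L(A),J)$ is roundable, then $(A,J)$ is exact.*

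*Proof:* Take a point of the closure, and take $q$ from Lemma 4(c). For a constraint $z_e\ge k$, (4) gives $\mathbb E|\nu_e-k|=z_e-k$, so $\nu_e\ge k$ always. Upper bounds are symmetric. Thus $(Z,Z_J\bmod2)$ is a random feasible lattice point with mean $(z,\delta)$. □

**Lemma 11.** *If $L$ is the space of circulations of a digraph and all marked arcs meet a node $r$, then $(L,J)$ is roundable.*

*Proof:* We use the theorem of Edmonds and Johnson [12] in the following form. Let $B$ be an integral matrix whose columns have $\ell_1$-norm at most 2, and let $b$ be integral. A solution $\xi$ of $B\xi=b$, $0\le\xi\le1$, is a convex combination of $0,1$ solutions provided that $\sum_{i\in O}|\xi_i-\eta_i|\ge1$ whenever $U$ is a set of rows, $O$ is the set of columns with odd sum over $U$, and $\eta\in\{0,1\}^O$ has $\eta(O)\not\equiv b(U)\pmod 2$.

Let $\nu_e$ take values in $\{k_e-1,k_e,k_e+1\}$. Write the flow on $e$ as $k_e+\alpha_e-\beta_e$. Impose conservation at the nodes other than $r$, and $\alpha_j+\beta_j+\gamma_j=1$ for $j\in J$. Every column has $\ell_1$-norm at most 2. Let $\xi$ give $\alpha_e,\beta_e,\gamma_e$ the probabilities that $\nu_e$ equals $k_e+1$, $k_e-1$, $k_e$.

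Let $U$ consist of a node set, with cut $D$, and a set $J_0\subseteq J$. Group the columns of $O$ by arcs, and evaluate each group at the indicators of the above events. The sum of the group of $e$ is then congruent modulo 2 to

- $\nu_e-k_e$ if $e\in D- J_0$,
- $\nu_e-k_e+1$ if $e\in D\cap J_0$,
- $1$ if $e\in J_0- D$.

The contribution of a group to $\sum|\xi_i-\eta_i|$ is at least the probability that this parity differs from that of $\eta$ on the group. So either a group of the third kind contributes 1, or the contributions dominate the terms of an inequality (2) on $D$. The parity condition of (2) holds because $b(U)\equiv k(D)+|J_0|$.

Thus $\xi$ is the mean of a random $0,1$ solution, and $Z_e=k_e+\alpha_e-\beta_e$ is as required. □

## 4 Networks of Pieces

Let $H=\{\tau\in\mathbb R^3:\tau_1+\tau_2+\tau_3=0\}$. A *piece* on a set $Y$ is a regular space $N\subseteq\mathbb R^Y\times\mathbb R^3$ whose last three coordinates $\tau$ are determined by the others and range over $H$. Minors of a piece keep $\tau$.

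A *network* consists of a digraph and of pieces, each attached to three distinct nodes $v_1,v_2,v_3$. Its arcs and pieces are its *parts*. A network defines two spaces, with coordinates on the arcs and on the sets $Y$.

- In its *flow space*, flow is conserved when each piece delivers $\tau_i$ to $v_i$.
- In its *tension space*, for some potential $p$, each arc $uv$ carries $p_v-p_u$ and each piece has $\tau=(p_{v_2}-p_{v_3},\,p_{v_3}-p_{v_1},\,p_{v_1}-p_{v_2})$.

These spaces are regular, since 3-sums and $\Delta$–$Y$ exchanges preserve regularity. The orthogonal complement of a flow space is a tension space on the same digraph, with pieces on the same sets and nodes. We write $M_N$ for the matroid of the flow space formed by $N$ and a triangle of arcs on its nodes.

A *hub* is the piece formed by three arcs that leave an extra node. Let $N_0$ be the tension space of $K_{2,3}$, with $\tau=(p_2-p_3,p_3-p_1,p_1-p_2)$. A piece is *thick* if it has $N_0$ as a minor. In a flow network, a thick piece can be reduced to a hub (fix $p_a=p_1$ and $p_b=p_2$) or to a triangle of arcs (drop the edges at $b$). Comparing coordinates shows that, as flow spaces on three nodes,

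- $G_2$ is $N_0$ together with a hub whose three arcs are marked;
- $G_3$ is $N_0$ together with a hub and two marked arcs of the triangle.

A *vertical 3-separation* is a partition of $E$ with $\lambda=2$ whose sides both have rank at least 3. We need three results.

- **(S1)** [17] A 3-connected regular matroid without a vertical 3-separation is graphic, cographic or $R_{10}$.
- **(S2)** [15, 17] Let $(X,Y)$ be a vertical 3-separation of a regular matroid with 3-connected simplification. Elements spanned by both sides may be moved across it. The matroid is obtained by gluing two regular matroids on $X\cup\Delta$ and $Y\cup\Delta$, with 3-connected simplifications, along a triangle $\Delta$, and deleting $\Delta$.
- **(S3)** [4] A 3-connected nongraphic matroid has a minor isomorphic to $U_{2,4}$, $F_7$ or $M^*(K_{3,3})$ that uses any given triangle.

By (S3), if $M_N$ has a 3-connected simplification, then $M_N$ is graphic or $N$ is thick.

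**Lemma 12.** *Let $M$ have a 3-connected simplification, and let $M|K\cong M(K_n)$ with $n\ge3$. Then one of the following holds.*

(a) *$L$ is the flow space of a network in which all pieces are thick and $K$ is a complete subgraph.*

(b) *$n=3$, and $L$ is the tension space of a network in which $K$ consists of three arcs at a node that meets no other part.*

*Every piece has at least three elements. If $n=3$, no piece is on all of $E-K$.*

*Proof:* We may assume that $M$ is not graphic. Write $M$ as a regular *core* $M_0$ containing $K$, with regular matroids glued as in (S2) on disjoint triangles that avoid $K$. Require the core and the glued matroids to have rank at least 3 and 3-connected simplifications. The choice $M_0=M$ qualifies. Choose $M_0$ of least rank.

Suppose $M_0$ has a vertical 3-separation $(X,Y)$. A graph or its complement is connected, so $K$ is spanned by one side, say $X$. Likewise each glued triangle is spanned by one side. Move $K$ and these triangles accordingly. By (S2) we obtain a core of smaller rank on $X\cup\Delta$, a contradiction. Since $R_{10}$ has no triangle, (S1) shows that $M_0$ is graphic or cographic.

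If $M_0$ is graphic, $L$ is a flow space. Absorbing the graphic pieces into the digraph gives (a).

Otherwise the simplification of $M_0$ is $M^*(\Gamma)$ for a 3-connected graph $\Gamma\ne K_4$. Its triangles are 3-edge cuts of $\Gamma$. Each is the star of a node, since any other 3-edge cut gives a vertical 3-separation. If $n\ge4$, there would be four pairwise adjacent nodes of degree 3, forcing $\Gamma=K_4$. So $n=3$.

Merge the pieces that are glued on parallel triangles. If a piece is glued on a triangle parallel to $K$, then it and the rest of $E-K$ are two pieces of a flow network on the three nodes of $K$. We obtain (a) as before. If not, each piece replaces its own node of degree 3 in a subdivision of $\Gamma$, which gives (b).

Finally, two triangles alone cannot form a core. So when $n=3$, no piece is on all of $E-K$. □

**Lemma 13.** *Let $M$ be 3-connected. Let $L$ be the flow space of a network that has at least one piece, and all of whose pieces are thick. If three marked arcs $ru_1,ru_2,ru_3$ meet a node $r$, then $(L,J)$ has $G_2$ or $G_3$ as a minor.*

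*Proof:* Replace each piece by a triangle. The resulting graph $G$ is 3-connected, since a node cut of size at most 2 would give a separation of $M$ with $\lambda\le1$. Fix one piece, with node set $S$. Reduce it to $N_0$, and reduce the others to triangles.

If $G-r$ has three disjoint paths from $\{u_1,u_2,u_3\}$ to $S$, contracting them gives $G_2$.

Otherwise, by Menger's theorem and 2-connectivity, $G-r$ is a union of subgraphs $G'$ and $G''$ that share exactly two nodes $u,v$. Here $G'$ contains $u_1,u_2,u_3$, and $G''$ contains $S-r$ and its edges. There are three disjoint paths in $G$ from $\{u,v,r\}$ to $S$. They avoid the other nodes of $G'$, and we contract them.

Since $G'+uv$ is 2-connected, its nodes can be ordered from $u$ to $v$ so that every other node has an earlier and a later neighbour. Say $u_1<u_2<u_3$. Contract the nodes before $u_2$ into $u$, and those after it into $v$. Now $u_2$ is a hub on $u,v,r$, and the arcs $ru_1,ru_3$ complete a $G_3$ minor. □

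Let $M$ be 3-connected and $|J|\ge2$. A piece $N$ on $Y\subseteq E-J$, with $|Y|\ge3$, is a *piece of $L$* if

- $L$ and $N$ have the same projection on $Y$, and
- the vectors of $L$ supported on $Y$ are those of $N$ with $\tau=0$.

Since $\lambda(Y)\ge2$, these conditions hold for every piece that has at least three elements, avoids $J$, and occurs in a network representing $L$ or a piece of $L$. Subsets of $Y$ have the same connectivity in $M$ and in $M_N$, so $M_N$ has a 3-connected simplification.

**Lemma 14.** *If a piece $N$ of $L$ has a minor consisting of $N_0$ and a hub on the same three nodes, then $(L,J)$ has $G_3$ as a minor.*

*Proof:* Take $e,f\in J$. The linking theorem gives a minor on $Y\cup\{e,f\}$ with $\lambda(Y)=2$. It has the same projection on $Y$ as $L$, and the same vectors supported on $Y$. Hence, modulo 2, $z_e$ and $z_f$ are two distinct nonzero functions of $\tau$. By (R3), this minor is the flow space of $N$ together with two arcs of the triangle. Reducing $N$ gives $G_3$. □

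## 5 Rounding Inside a Piece

Let $N$ be a piece on $Y$. A *unit triangle* is a set $\{\gamma-e_1,\gamma-e_2,\gamma-e_3\}$ or $\{\gamma+e_1,\gamma+e_2,\gamma+e_3\}$ of integral points of $H$. A *triangle of side 2* has six integral points. They form a middle unit triangle and three corner unit triangles.

A *cost* is a function $\psi(z)=\sum_{e\in Y}\psi_e(z_e)$, where each $\psi_e$ is a nonnegative combination of functions $|\xi-k|$ with $k\in\mathbb Z$. Put $g(\tau)=\min\{\psi(z):(z,\tau)\in N\}$.

A vector $\phi\in\mathbb R^Y$ is a *price* with *potential* $\pi\in\mathbb R^3$ if $\phi\cdot z=\pi\cdot\tau$ on $N$. The potential is defined up to an additive constant. A price *supports* at $m\in N$ if each $\phi_e$ is a subgradient of $\psi_e$ at $m_e$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

**Observation 15.**

(a) *For each unit triangle, some price supports at integral points over all three of its vertices. In particular, $g$ is affine on the triangle.*

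(b) *If a price with potential $\pi$ supports at $m$, then it supports exactly at the minimizers of $\psi-\pi\cdot\tau$ over $N$.*

(c) *If prices $\phi,\phi'$ have potentials $\pi,\pi'$, then there are prices with potentials $\pi\wedge\pi'$ and $\pi\vee\pi'$ that lie coordinatewise between $\phi$ and $\phi'$.*

*Proof:* (a) Minimize $\psi$ with $\tau$ fixed at the barycenter. Duality gives a price that supports at the minimizer. It also supports at the integral points that (R2) provides, and these lie over the three vertices.

(b) Supporting at $m$ means that $m$ minimizes $\psi(z)-\phi\cdot z$ over all of $\mathbb R^Y$.

(c) No cocircuit vector $w$ of $N$ has opposite signs on the coordinates of $\tau$. Otherwise, by minimality, these entries are $1,-1,0$ in some order. Adding the cocircuit vector $(0;1,1,1)$ turns them into $2,0,1$. By (R1), one term in the decomposition of this sum has support strictly inside that of $w$, a contradiction.

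Now decompose $(\phi-\phi',\pi'-\pi)\in N^\perp$ by (R1). Subtract from $(\phi,-\pi)$ the terms that are negative on $\tau$, or those that are positive. □

An arc behaves in the same way, with two nodes in place of three. The next lemma is the only place in this section where an excluded minor is used.

**Lemma 16.** *Let $M$ be 3-connected, let $|J|\ge2$, and suppose $(L,J)$ has no $G_3$ minor. Let $N$ be a piece of $L$, and let $m^1,m^2,m^3$ be integral points of $N$ over the vertices of a unit triangle. For $i=1,2,3$, let $\phi^i$ be a price that supports at $m^j$ for both $j\ne i$. Then the $\phi^i$ can be replaced by prices with the same potentials and the same property, whose coordinatewise median is a price.*

*Proof:* Throughout, $\{i,j,l\}=\{1,2,3\}$. Negating $\tau$ if necessary, assume $\tau(m^i)=\gamma-e_i$. Put $\pi^0_i=-\psi(m^i)$, so that $\psi-\pi^0\cdot\tau$ takes the same value at the three points. The hypothesis allows us to write the potential of $\phi^i$ as
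$$\pi^i=\pi^0+\kappa_ie_i,\qquad\kappa_i\ge0.\tag{5}$$
By Observation 15(b), a price with potential $\pi^0$ that supports at one $m^i$ supports at all three. Note also that the median of $\phi^1,\phi^2,\phi^3$ is a subgradient at all three points.

We use induction on $|Y|$. Apply Lemma 12 to $M_N$, with its triangle as $K$, and then remove $K$. This represents $N$ by a network with three terminals, whose pieces are smaller pieces of $L$.

**Case 1:** $N$ is a flow space, with $\tau_i$ leaving at terminal $i$, and all pieces of the network are thick.

By linear duality, a price of $N$ consists of prices of the parts whose potentials come from a single vector on the nodes. On the terminals, this vector is the potential of the price. Let $\Pi_i$ be the set of node vectors for which every part has such a price supporting at $m^i$. By Observation 15(c), $\Pi_i$ is closed under $\wedge$ and $\vee$.

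Extend $\pi^i$ to a vector of $\Pi_j\cap\Pi_l$. The vector $\pi^i\wedge\pi^j$ lies in $\Pi_l$ and equals $\pi^0$ on the terminals, so it lies in all three sets. Hence so does the median $\pi=\bigvee_{i<j}(\pi^i\wedge\pi^j)$. Replace $\pi^i$ by $\pi^i\vee\pi$. The sets $U_i=\{v:\pi^i_v>\pi_v\}$ are then disjoint.

Let $\Gamma$ be the graph obtained by replacing each piece by a hub. Add the hub to $U_i$ if at least two of its nodes are in $U_i$. On each component of $\Gamma[U_i]$ that misses terminal $i$, lower $\pi^i$ to $\pi$. Every part then sees either the old $\pi^i$ or $\pi$, so $\pi^i$ stays in $\Pi_j\cap\Pi_l$. Each $U_i$ is now empty, or is connected and contains terminal $i$.

It suffices to choose, on each part, suitably supporting prices for $\pi^1,\pi^2,\pi^3$ whose median is a price for $\pi$.

Suppose a part misses one of the sets, say $U_3$. On it, $\pi^3=\pi=\pi^1\wedge\pi^2$. Choose prices for $\pi^1$ and $\pi^2$, and choose the third between them by Observation 15(c). It supports at $m^3$, and so at all three points. It is also the median.

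Now let $P$ be a piece that meets all three sets. For small $\epsilon>0$, the vector
$$\pi+\epsilon\chi^{U_i}=\pi^i\wedge(\pi+\epsilon)$$
lies in $\Pi_j\cap\Pi_l$. Each part has at most one edge in the cut of $U_i$ in $\Gamma$. Let $f$ be the flow into $U_i$ on such an edge. Comparing the potentials $\pi$ and $\pi+\epsilon\chi^{U_i}$ on that part gives
$$f(m^j)=f(m^l)\ge f(m^i).$$
These integer flows sum to $\tau_i$ over the cut. So exactly one edge $a_i$ of the cut carries one unit less in $m^i$, and the three flows agree on all the others.

The edge $a_i$ cannot lie in the cut of $U_j$, where $m^i$ and $m^l$ agree. It therefore ends in the set $W$ of nodes outside $U_1\cup U_2\cup U_3$. By flow conservation, $a_1,a_2,a_3$ end in the same component $W_0$ of $\Gamma[W]$.

The hub of $P$ is itself a component of $\Gamma[W]$. Suppose it is not $W_0$. Reduce $P$ to $N_0$ and the other pieces to hubs, and contract $U_1,U_2,U_3$ and $W_0$. This yields the minor in Lemma 14, a contradiction.

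So $W_0$ is the hub of $P$, and the three points lie over a unit triangle of $P$. The induction hypothesis supplies the prices on $P$. Their median supports at all three points, so its potential is $\pi$.

**Case 2:** $N$ is a tension space, with $\tau$ given by the potentials of the terminals.

Let $\bar p$ be the average of integral node potentials of $m^1,m^2,m^3$. The vectors $\lfloor\bar p+\theta\rfloor$, for $\theta=0,\frac13,\frac23$, also average to $\bar p$. On each piece they give values in a common unit triangle. By Observation 15(a) and convexity, they extend to three integral points of $N$ whose total cost is at most that of the $m^i$. These points lie over the same unit triangle as the $m^i$. So they are optimal there and can replace the $m^i$.

Thus we may assume that the nodes are partitioned into $V_1,V_2,V_3$, with one terminal in each, and that the potentials of $m^j$ and $m^l$ differ by $\pm\chi^{V_i}$ plus a constant.

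On a part $P$, a price $\phi$ is a linear function $\sum_v\phi(P,v)p_v$ whose coefficients sum to zero. Prices of the parts form a price of $N$ exactly when the coefficients cancel at every nonterminal node. If $\phi$ supports at $m^j$ and $m^l$, then
$$\sum_{v\in V_i}\phi(P,v)\ \text{ does not depend on }\phi,\tag{6}$$
since it equals, up to a fixed sign, the difference of the costs of $m^j$ and $m^l$ on $P$.

Let $\omega^i$ be a price between $\phi^j$ and $\phi^l$ with potential $\pi^0=\pi^j\wedge\pi^l$. It supports at all three points. We construct, part by part, suitably supporting prices $\hat\phi^1,\hat\phi^2,\hat\phi^3$ such that:

- $\hat\phi^i$ has the coefficients of $\omega^i$ at the nodes of $V_i$, and those of $\phi^i$ elsewhere;
- the median is a price of the part, and has the coefficients of $\omega^i$ at the nodes of $V_i$, for each $i$.

Then all four vectors are prices of $N$, and $\hat\phi^i$ has the potential of $\phi^i$.

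If $P$ meets all three classes, the three points lie over a unit triangle of $P$. Apply the induction hypothesis to $P$. The conditions on the coefficients follow from (6).

Otherwise we may assume that all nodes of $P$ lie in $V_1$, except possibly one node $v\in V_2$. Take $(\hat\phi^1,\hat\phi^2,\hat\phi^3)=(\omega^1,\phi^2,\phi^3)$, whose median is $\omega^1$. The conditions at the nodes of $V_1$ are immediate. By (6) for $V_1$, the prices $\omega^1$ and $\phi^1$ agree at $v$. By (6) for $V_2$, so do $\omega^1$, $\omega^2$ and $\phi^2$. □

**Lemma 17.** *Consider either of the following situations.*

(i) *$N$ is any regular space with a single distinguished coordinate $\tau$, not identically zero, and $\mu$ is a distribution on $\mathbb Z$.*

(ii) *$N$ is a piece of $L$ under the hypotheses of Lemma 16. The distribution $\mu$ is carried by two unit triangles with a common vertex, or by the integral points of a triangle of side 2.*

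*Fix a point of $N$ and an admissible $q$. Suppose that the marginal of $\mu$ on each coordinate $t$ of $\tau$ is $\preceq\nu_t$. Then there is a random integral $Z\in N$ such that $\tau(Z)$ has law $\mu$ and $Z_e\preceq\nu_e$ for all $e$.*

*Proof:* In (i), we use the notions above with unit intervals in place of unit triangles. Observation 15(a) and (b) remain valid.

The conditions $Z_e\preceq\nu_e$ are finitely many upper bounds on numbers $\mathbb E|Z_e-k|$. As $Z$ varies with $\tau(Z)$ of law $\mu$, the vectors dominating these numbers form a polyhedron. By separation, it suffices to prove that every cost satisfies
$$\sum_{e\in Y}\mathbb E\psi_e(\nu_e)\ \ge\ \mathbb E_\mu g.\tag{7}$$

Cover the support of $\mu$ by two adjacent unit intervals, by the two unit triangles, or by the three corner triangles. For each of these cells, take a price $\phi^i$ as in Observation 15(a).

*Claim.* The $\phi^i$ and a further price $\phi$ can be chosen so that:

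1. on $N$, $(\phi^i-\phi)\cdot z$ is a multiple of a single coordinate of $\tau$;
2. $\phi^i$ and $\phi$ support at a common integral point;
3. for each $e$, at most one of the numbers $\phi^i_e-\phi_e$ is positive and at most one is negative.

For intervals, take $\phi=\phi^2$. For two triangles, normalize the potentials so that the middle entry of $\pi^1-\pi^2$ is zero, and take $\phi$ between $\phi^1$ and $\phi^2$ with potential $\pi^1\wedge\pi^2$. For three triangles, apply Lemma 16 to optimal points over the middle triangle, let $\phi$ be the median, and use (5). This proves the claim.

Next, let $n\in N$ be integral, let $w\in N^\perp$, and let $t$ be any coordinate. Then
$$|w_t|\,\mathbb E|\nu_t-n_t|\ \le\ \sum_{e\ne t}|w_e|\,\mathbb E|\nu_e-n_e|.\tag{8}$$
By (R1), it is enough to check this for a cocircuit vector through $t$. In (4), the term $|z_t-n_t|$ is then bounded by the triangle inequality. The term $|q_t-\bar n_t|$ is bounded by (2), applied with $\eta_t=1-\bar n_t$ and $\eta_e=\bar n_e$ for $e\ne t$.

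Let $\ell_e$ and $\ell^i_e$ be the tangent lines of $\psi_e$ with slopes $\phi_e$ and $\phi^i_e$. Their sums $\ell$ and $\ell^i$ are affine functions of $\tau$ on $N$, and $\ell^i=g$ on the $i$th cell. By property 3, at most one $\ell^i_e$ exceeds $\ell_e$ at any point. Hence
$$\psi_e\ \ge\ \ell_e+\sum_i(\ell^i_e-\ell_e)^+.$$

By property 2, $\ell^i_e(\xi)-\ell_e(\xi)=(\phi^i_e-\phi_e)(\xi-n_e)$ for an integral $n\in N$. Now use property 1, inequality (8), the identity $\xi^+=\frac12(\xi+|\xi|)$, and the hypothesis on the marginals. They give
$$\sum_{e\in Y}\mathbb E\big(\ell^i_e(\nu_e)-\ell_e(\nu_e)\big)^+\ \ge\ \mathbb E_\mu(\ell^i-\ell)^+.$$
Therefore
$$\sum_{e\in Y}\mathbb E\psi_e(\nu_e)\ \ge\ \mathbb E_\mu\Big[\ell+\sum_i(\ell^i-\ell)^+\Big]\ \ge\ \mathbb E_\mu\max_i\ell^i\ \ge\ \mathbb E_\mu g,$$
which is (7). □

## 6 The Formulation

**Lemma 18.** *Let $L$ be the tension space of a network in which all marked elements are arcs at a node $r$. If Lemma 17(ii) applies to every piece, then $(L,J)$ is roundable.*

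*Proof:* Add an arc $rv$ for every node $v\ne r$, and a triangle of arcs on the nodes of every piece. Extend $z$, and extend $q$ by Lemma 3. Put $Z_v=\nu(z_{rv},q_{rv})$ for $v\neq r$ and $Z_r=\nu(0,0)$, all with the same $\theta$. Give each arc $uv$ the value $Z_v-Z_u$.

Write $q_{rr}=0$. Inequalities (2) for the cycle through $r,u,v$ state that
$$|q_{ru}-q_{rv}|\le q_{uv}\quad\text{and}\quad|q_{ru}+q_{rv}-1|\le1-q_{uv}.$$
By Observation 9 and (4), $Z_v-Z_u\preceq\nu_{uv}$. On the arcs at $r$, the two laws are equal.

Consider a piece. As $\theta$ runs from 0 to 1, each of its three nodes rises twice by one unit. So $\tau$ follows a closed walk of six steps, with ties ordered arbitrarily. If three cyclically consecutive steps belong to different nodes, the walk traces two unit triangles with a common vertex. Otherwise the two steps of each node are consecutive, and the walk traces a triangle of side 2.

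Lemma 17(ii) now gives a random point of the piece with this law of $\tau$. For each piece, draw that point conditionally on the value of $\tau$ given by the node potentials. □

*Proof of Theorem 1.* Lemma 5 gives one direction. For the other, by Observation 10, it suffices to show that a pair $(L,J)$ with none of the three minors is roundable. We use induction on $|E|$.

Direct sums are rounded independently, and spaces with one element are trivial. So assume that $M$ is connected and $|E|\ge2$. If $|J|\le1$, apply Lemma 17(i). If $|E|\le3$, then $L$ is the flow space or the tension space of parallel arcs, and Lemma 11 or Lemma 18 applies.

Suppose $M$ has a 2-separation. Then $L$ arises from smaller regular spaces $L_1,L_2$ by identifying a coordinate $t$ and dropping it. Extend $z$ and $q$ to $t$, and let $J_1,J_2$ be the marked elements on the two sides.

- If $J_1$ and $J_2$ are nonempty, then by connectivity each $(L_i,J_i+t)$ is isomorphic to a minor of $(L,J)$. Round both by induction. The coordinate $t$ has the same law on both sides.
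- If $J_2=\emptyset$, round $(L_1,J_1)$ by induction. The resulting law of $Z_t$ is $\preceq\nu_t$, and Lemma 17(i) realizes it in $L_2$.

In either case, couple the two roundings so that they agree on $t$.

We are left with $M$ 3-connected and $|J|\ge2$. By Lemma 7, all signs $\sigma_{ef}$ are equal. When $|J|=2$ we take the sign to be $+1$.

**Case 1:** All signs are $-1$, and $|J|\ge3$.

Apply Lemma 8 and Lemma 12(a), and delete the added arcs. Then $L$ is the flow space of a network with thick pieces, in which the marked arcs share a node. By Lemma 13 there are no pieces, so Lemma 11 applies.

**Case 2:** All signs are $+1$.

Lemma 8 applies to $L^\perp$. If $|J|\ge3$, Lemma 12(a) represents $L^\perp$ as a flow space in which the marked arcs share a node. If $|J|=2$, the triangle from Lemma 8 gives such a representation on three nodes, with $E-J$ as a single piece.

Taking orthogonal complements, $L$ is the tension space of a network in which the marked arcs share a node. Its pieces are pieces of $L$, and there is no $G_3$ minor. So Lemma 18 applies. □

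*Proof of Corollary 2.* The left side of (1) is an integer at every half-integral point of $X(C,d,I)$, so (1) is valid. By Theorem 1, $(A,I)$ is exact. Hence $\mathrm{conv}(X(C,d,I))$ is the face $\delta=0$ of the closure described in Lemma 4(b). On that face, an odd set containing a constraint $\delta_j\le1$ gives a trivial inequality. The other odd sets give exactly (1). □

## 7 Separation

We show that the polyhedra of Corollary 2 can be separated in polynomial time. Let $x^*$ satisfy $Cx^*\ge d$, and put $s^*=Cx^*-d$. Let $C'$ consist of the columns of $C$ outside $I$, and let $O$ be the set of rows with $d_i\notin\mathbb Z$. We must decide whether some set $S$ as in Corollary 2 has $s^*(S)<\frac12$.

Since $C'$ is totally unimodular, the rows of such a set $S$ can be signed so that their sum in $C'$ has entries $0,\pm1$. These entries are even, so they vanish. Thus $S$ yields a solution of value $s^*(S)$ to
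$$\min\big\{s^*\cdot(y+y'):\ (y-y')^\top C'=0,\ \ (y+y')(O)\text{ odd},\ \ y,y'\ge0\text{ integral}\big\}.$$
Conversely, the odd entries of $y+y'$ in any solution form a set $S$ as in Corollary 2, of no larger value.

This is a totally unimodular program with one parity constraint. Artmann, Weismantel and Zenklusen [3] solve such programs in polynomial time. By the equivalence of separation and optimization [16], we can also optimize over $X(C,d,I)$ in polynomial time, for every exact pair $(A,J)$ and every $I\subseteq J$.
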